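# Variance-Reduced Decentralized Optimization with Gradient Tracking: GT-SVRG Takes the Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xin, Khan and Kar [1] proved that GT-SVRG minimizes a smooth, strongly convex finite sum over $n$ nodes with $\mathcal O\big((M+Q^2/(1-\sigma)^2)\log\frac1\epsilon\big)$ component gradients per node. Here $M$ is the largest local sample size, $Q$ is the condition number and $1-\sigma$ is the spectral gap. Later decentralized methods, including the accelerated ones, reduce the second term but keep the term $M\log\frac1\epsilon$. We show that, for large local datasets, the unmodified algorithm needs only
$$(1+o(1))\,\frac{M\log(1/\epsilon)}{\log(nM/Q)}$$
gradients per node. We then prove that no randomized first-order algorithm improves even the leading constant, whatever its communication and memory. To our knowledge, this constant was not known even on a single machine. For all data sizes, we also reduce $Q^2$ to $Q\log(2Q)$.

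## I. Introduction

The problem studied in this paper is
$$\text{P1:}\qquad \min_{\mathbf x\in\mathbb R^p} f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x)=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mathbf x),$$
where the components $f_{i,j}$ are available only to node $i$ of a network. The method GT-SVRG of [1] combines SVRG [3] with gradient tracking [4], [5]. Algorithm 1 restates it with a single iteration counter.

> **Algorithm 1: GT-SVRG at node $i$** [1]
>
> *Input:* $\mathbf x_i^0$, step-size $\alpha$, inner-loop length $K$, weights $W=\{w_{ir}\}$. Set $\mathbf y_i^0=\mathbf v_i^0=\nabla f_i(\mathbf x_i^0)$.
>
> For $t=0,1,\dots$, compute $\nabla f_i(\mathbf x_i^{tK})$, and for $k=tK+1,\dots,(t+1)K$:
> 1. $\mathbf x_i^{k}=\sum_r w_{ir}\mathbf x_r^{k-1}-\alpha\mathbf y_i^{k-1}$.
> 2. Draw $s_i^k$ uniformly from $\{1,\dots,m_i\}$, independently of all other draws.
> 3. $\mathbf v_i^k=\nabla f_{i,s_i^k}(\mathbf x_i^k)-\nabla f_{i,s_i^k}(\mathbf x_i^{tK})+\nabla f_i(\mathbf x_i^{tK})$.
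> 4. $\mathbf y_i^k=\sum_r w_{ir}\mathbf y_r^{k-1}+\mathbf v_i^k-\mathbf v_i^{k-1}$.

The output after $t$ outer iterations is $\mathbf x_i^{tK}$, and it costs node $i$ at most $t(m_i+2K)$ component gradients. We keep the assumptions of [1].

**Assumption 1.** Every $f_{i,j}$ is $\mu$-strongly convex.

**Assumption 2.** Every $f_{i,j}$ has an $L$-Lipschitz gradient.

**Assumption 3.** $W$ is doubly stochastic and $\sigma=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.

Symmetry of $W$ is not required. The condition $\sigma<1$ is the one under which the bound of [1] is finite. Write
$$M=\max_i m_i,\quad Q=\frac L\mu,\quad \delta=1-\sigma,\quad \Lambda_1=\log\frac{nM}{Q},\quad \Lambda_2=\log\Big(2+\frac{\delta^3M^2}{Q^2}\Big).$$
Let $\mathbf x^*$ minimize $f$. Outputs $\mathbf x_1,\dots,\mathbf x_n$ are *$\epsilon$-accurate* if
$$\frac1n\sum_i\mathbb E\|\mathbf x_i-\mathbf x^*\|^2\le\epsilon R^2,\qquad R^2=\frac1n\sum_i\Big(\|\mathbf x_i^0-\mathbf x^*\|^2+\frac{\|\nabla f_i(\mathbf x^*)\|^2}{L^2}\Big).$$

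**Theorem 1.** *Let Assumptions 1–3 hold. With suitable $\alpha$ and $K$, GT-SVRG is $\epsilon$-accurate after at most the following number of component gradients per node.*

*(a) For all parameter values and $\epsilon\le\delta/(2Q)$, with $\widetilde Q=Q\log(2Q)$:*
$$\mathcal O\left(M+\left(\frac{M}{\log(2+M/\widetilde Q)}+\frac{\widetilde Q}{\delta^2}\right)\log\frac1\epsilon\right).$$

*(b) If $M\ge(Q/\delta^2)^{1+c}$ for a fixed $c>0$, and $\epsilon<1$:*
$$(1+o(1))\,M\left\lceil(1+o(1))\frac{\log(3Q/\epsilon)}{\min\{\Lambda_1,\Lambda_2\}}\right\rceil,$$
*where $o(1)\to0$ as $M\to\infty$, at a rate that depends only on $c$.*

The next theorem covers every *first-order algorithm*. Such an algorithm starts at $\mathbf x_i^0=\mathbf 0$, repeatedly selects a component and a point, and receives the value and the gradient there. Its selections and outputs may be any measurable functions of a random seed and of all earlier answers at all nodes.

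**Theorem 2.** *Let $2\le Q\le nM$, let $n_0\ge1$ be the number of nodes with $m_i=M$, and put $\varrho=\frac{Q}{nM}\min\{1,\frac{n_0Q}{n}\}$. Fix an integer $\ell\ge1$ and $\omega\in(0,1)$, and let $p$ be sufficiently large. For every first-order algorithm that makes fewer than $(1-\omega)\ell M$ queries at each node, there is an instance satisfying Assumptions 1–2 on which*
$$\frac1n\sum_i\mathbb E\|\mathbf x_i-\mathbf x^*\|^2\ \ge\ \frac1n\Big(\frac{\omega}{6000}\Big)^{\ell}\varrho^{\,\ell-1}R^2>0 .$$

**Corollary 1.** *Let $Q\ge2$ and $M\to\infty$. In each of the following cases, tuned GT-SVRG and the best first-order algorithm both have the stated worst-case number of gradients per node.*

*(i) Suppose that $M\ge\max\{(Q/\delta^2)^{1+c},\,nQ/\delta^3\}$, that $\log(1/\epsilon)/\log M\to\infty$, and that $n_0Q\ge n$, as holds for balanced data. The number is*
$$(1+o(1))\,\frac{M\log(1/\epsilon)}{\log(nM/Q)}.$$

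*(ii) Suppose that $n,Q,\sigma$ are fixed and that $\epsilon=M^{-r}$ for a fixed non-integer $r>0$. For any allocation of the data, the number is $(\lceil r\rceil+o(1))M$.*

Thus accuracy $M^{-r}$ takes $\lceil r\rceil$ passes over the largest dataset, where [1] gives $\mathcal O(r\log M)$ passes. The network terms in Theorem 1 are also necessary for GT-SVRG.

**Theorem 3.** *Let $n$ be even, $\sigma\in[\frac12,1)$, $Q\ge100$ and $m_i=M\ge2$ for all $i$. There is a matrix $W$ satisfying Assumption 3 with this $\sigma$ such that, for every $\alpha$ and $K$, GT-SVRG needs on some instance at least*
$$\left(\max\Big\{\frac{Q}{\delta^2},\ \frac{M}{\Lambda_2+C}\Big\}-o(1)\right)\log\frac1\epsilon$$
*gradients per node as $\epsilon\to0$. Here $C$ is an absolute constant.*

So neither $\Lambda_1$ nor $\Lambda_2$ can be dropped from Theorem 1(b). The two cross at $M\approx nQ/\delta^3$. Theorem 1(a) is tight except for the difference between $\widetilde Q$ and $Q$, which we do not resolve.

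**Comparison with related work:** Table I lists gradient counts per node. The journal version [2] of [1] has an extra factor $\log Q$, but needs strong convexity only of $f$; we do not treat that weaker assumption. The dependence on condition numbers is refined further in [10].

All earlier decentralized bounds that we know of contain the term $M\log\frac1\epsilon$. In the regime of Theorem 1(b), our bound is smaller than each of them by a factor of order $\log M$ once $\epsilon\le1/M$. Accelerated methods remain preferable when $Q\gg M$, and they use less communication.

*Table I: Gradients per node, divided by $\log\frac1\epsilon$, as $\epsilon\to0$.*

| Method | Complexity |
|---|---|
| GT-SVRG [1] | $\mathcal O(M+Q^2/\delta^2)$ |
| VR-EXTRA, VR-DIGing [6], DVR [7] | $\mathcal O(M+Q)$ |
| Acc-VR-EXTRA [6], ADFS (proximal oracle) [8], ADOM+VR [9] | $\mathcal O(M+\sqrt{MQ})$ |
| **GT-SVRG, Theorem 1(a)** | $\mathcal O\big(M/\log(2+M/\widetilde Q)+\widetilde Q/\delta^2\big)$ |
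| **GT-SVRG and lower bound, Corollary 1(i)** | $(1+o(1))\,M/\log(nM/Q)$ |

The lower bound of [8] is often quoted as $\Omega((M+\sqrt{MQ})\log\frac1\epsilon)$. It builds on the single-machine bound of [11], whose term $M\log\frac1\epsilon$ does not apply to methods that compute full gradients [12].

**Comparison with centralized SVRG:** The closest earlier work is that of Hannah, Liu, O'Connor and Yin [12], who discovered the logarithmic speedup on one machine. They obtain the order $M\log(1/\epsilon)/\log(M/Q)$ for $M\gg Q$. Their upper bound uses random inner-loop lengths and has leading constant $4$. Their lower bound has leading constant $1/2$ and covers oblivious linear iterative methods.

For $n=1$, Corollary 1 shows that the constant is $1$, among all randomized algorithms. For balanced data on $n$ nodes, it shows that GT-SVRG is faster than the best single-machine algorithm by the factor $(1+o(1))n$.

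The proofs use the following earlier ideas:

- The view of constant-step SGD as a contracting Markov chain is from [14]. We apply it to the joint state of estimates and trackers.
- Quadratic chains go back to [15], and hiding them by a random rotation and a dead zone is from [13]. The sharp constant comes from replacing the chain by a tree of words.
- The amplification of noise by $\delta^{-3}$ at an eigenvalue near $-1$ is shown in [16] for tracking without variance reduction. Exact rates of noiseless tracking are studied in [17].

Section II proves Theorem 1. Section III proves the lower bounds and Corollary 1.

## II. GT-SVRG: Convergence Analysis

We stack the local vectors as the rows of matrices $\mathbf x^k,\mathbf y^k,\mathbf v^k\in\mathbb R^{n\times p}$ and use the Frobenius norm. Let $\nabla\mathbf f(\mathbf x)$ have rows $\nabla f_i(\mathbf x_i)$, let $\mathbf 1\mathbf x^*$ have all rows equal to $\mathbf x^*$, and let $W_\infty=\frac1n\mathbf 1\mathbf 1^\top$. Algorithm 1 becomes
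$$\mathbf x^{k+1}=W\mathbf x^k-\alpha\mathbf y^k,\qquad \mathbf y^{k+1}=W\mathbf y^k+\mathbf v^{k+1}-\mathbf v^k.\tag{1}$$
Throughout this section,
$$a=\alpha L\le\frac{\delta^2}{100},\qquad \gamma=\frac{\alpha\mu}{2},\qquad \eta=\frac{4a}{n}+\frac{544a^2}{\delta^3}.\tag{2}$$
In particular, $\eta\le1/10$.

### A. Preliminaries

Define
$$\mathbf e^k=\mathbf x^k-\mathbf 1\mathbf x^*,\qquad \mathbf d^k=\alpha\big(\mathbf v^k-\nabla\mathbf f(\mathbf 1\mathbf x^*)\big),\qquad \mathbf u^k=\alpha\mathbf y^k-\mathbf d^k.$$
A *state* is a pair $\mathbf z=(\mathbf e,\mathbf u)$ with $W_\infty\mathbf u=\mathbf 0$. Its estimate is $\mathbf x=\mathbf e+\mathbf 1\mathbf x^*$.

**Lemma 1.** *Each $\mathbf z^k=(\mathbf e^k,\mathbf u^k)$ is a state. The state $\mathbf z^{k+1}$ is obtained from $\mathbf z^k$ and the input $\mathbf d^k$ by the linear map*
$$\mathbf e^+=W\mathbf e-\mathbf u-\mathbf d,\qquad \mathbf u^+=W\mathbf u-(I-W)\mathbf d.\tag{3}$$

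*Proof.* Substitute $\alpha\mathbf y^k=\mathbf u^k+\mathbf d^k$ in (1). The rows of $\mathbf u^0=\alpha\nabla\mathbf f(\mathbf 1\mathbf x^*)$ sum to zero, and (3) preserves this property. ∎

Hence $\mathbf z^k$ depends only on the samples $s^1,\dots,s^{k-1}$. We measure distances by
$$G(\mathbf x,\mathbf x')=\sum_i\frac1{m_i}\sum_j\|\nabla f_{i,j}(\mathbf x_i)-\nabla f_{i,j}(\mathbf x_i')\|^2,\qquad D(\mathbf x,\mathbf x')=\|\mathbf x-\mathbf x'\|^2+\frac{G(\mathbf x,\mathbf x')}{\mu L},$$
and set $V(\mathbf x)=D(\mathbf x,\mathbf 1\mathbf x^*)$. The function $\sqrt D$ is a metric. Together with Assumption 2, this gives
$$D(\mathbf x,\mathbf x'')\le2D(\mathbf x,\mathbf x')+2D(\mathbf x',\mathbf x''),\qquad \|\mathbf e\|^2\le V(\mathbf x)\le2Q\|\mathbf e\|^2.\tag{4}$$

**Lemma 2.** *Fix $\mathbf x,\mathbf x'$. If $\mathbb E\mathbf d=\alpha(\nabla\mathbf f(\mathbf x)-\nabla\mathbf f(\mathbf x'))$ and $\mathbb E\|\mathbf d\|^2\le\alpha^2G(\mathbf x,\mathbf x')$, then*
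$$\mathbb E\Big[\gamma\|\mathbf x-\mathbf x'\|^2-2\langle\mathbf x-\mathbf x',\mathbf d\rangle+\frac{\|\mathbf d\|^2}{2a}\Big]\le-\gamma D(\mathbf x,\mathbf x').$$

*Proof.* Since $\alpha^2/(2a)=\gamma/(\mu L)$, the first and third terms contribute at most $\gamma D$. By strong convexity and co-coercivity of the components [15], the inner product $\langle\mathbf x-\mathbf x',\nabla\mathbf f(\mathbf x)-\nabla\mathbf f(\mathbf x')\rangle$ is at least $\mu\|\mathbf x-\mathbf x'\|^2$ and at least $G/L$. So the second term contributes at most $-\alpha\mu D=-2\gamma D$. ∎

By Jensen's inequality, the lemma applies in particular to the deterministic input $\mathbf d=\alpha(\nabla\mathbf f(\mathbf x)-\nabla\mathbf f(\mathbf x'))$.

### B. Auxiliary Results

With $\bar{\mathbf e}=W_\infty\mathbf e$ and $\hat{\mathbf e}=\mathbf e-\bar{\mathbf e}$, define the positive definite quadratic form
$$E(\mathbf z)=\|\bar{\mathbf e}\|^2+\frac{8a}{\delta}\|\hat{\mathbf e}\|^2+\frac{32a}{\delta^3}\|\mathbf u\|^2.$$
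The first bound involves only the linear map (3).

**Lemma 3.** *For every state $\mathbf z$ and every input $\mathbf d$,*
$$E(\mathbf z^+)\le(1-\gamma)E(\mathbf z)+\gamma\|\mathbf e\|^2-2\langle\mathbf e,\mathbf d\rangle+\frac{\|\mathbf d\|^2}{2a}.$$

*Proof.* We have $\bar{\mathbf e}^+=\bar{\mathbf e}-W_\infty\mathbf d$ and $\hat{\mathbf e}^+=W\hat{\mathbf e}-\mathbf u-(I-W_\infty)\mathbf d$. Use $2\langle\hat{\mathbf e},\mathbf d\rangle\le4a\|\hat{\mathbf e}\|^2+\|\mathbf d\|^2/(4a)$ and the scalar inequality $(\sigma x+y)^2\le\sigma x^2+y^2/\delta$. This gives
$$\begin{aligned}
\|\bar{\mathbf e}^+\|^2&\le\|\bar{\mathbf e}\|^2-2\langle\mathbf e,\mathbf d\rangle+4a\|\hat{\mathbf e}\|^2+\Big(1+\frac1{4a}\Big)\|\mathbf d\|^2,\\
\|\hat{\mathbf e}^+\|^2&\le\sigma\|\hat{\mathbf e}\|^2+\frac2\delta\|\mathbf u\|^2+\frac2\delta\|\mathbf d\|^2,\\
\|\mathbf u^+\|^2&\le\sigma\|\mathbf u\|^2+\frac4\delta\|\mathbf d\|^2.
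\end{aligned}$$
Adding these with the weights in $E$ yields
$$E(\mathbf z^+)\le\|\bar{\mathbf e}\|^2+\Big(1-\frac\delta2\Big)\big(E(\mathbf z)-\|\bar{\mathbf e}\|^2\big)-2\langle\mathbf e,\mathbf d\rangle+\Big(\frac1{4a}+1+\frac{16a}{\delta^2}+\frac{128a}{\delta^4}\Big)\|\mathbf d\|^2.$$
By (2), the last coefficient is at most $1/(2a)$, and $\gamma\le\delta/2$. The claim follows because $\|\bar{\mathbf e}\|\le\|\mathbf e\|$. ∎

Now fix a snapshot $\widetilde{\mathbf x}$ in place of $\mathbf x^{tK}$ in Step 3. The inner loop is then a time-homogeneous Markov chain on states. Lemmas 4–6 concern this chain.

**Lemma 4.** *If two states $\mathbf z,\mathbf z'$ are updated with the same samples, then*
$$\mathbb E\,E(\mathbf z^+-\mathbf z'^+)\le(1-\gamma)E(\mathbf z-\mathbf z')-\gamma D(\mathbf x,\mathbf x').$$

*Proof.* The difference of the states follows (3) with input $\mathbf d-\mathbf d'$. The snapshot terms cancel, so row $i$ of this input is $\alpha(\nabla f_{i,s_i}(\mathbf x_i)-\nabla f_{i,s_i}(\mathbf x_i'))$. Apply Lemmas 3 and 2. ∎

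**Lemma 5.** *For every state $\mathbf z$,*
$$\mathbb E\,E(\mathbf z^+)\le(1-\gamma)E(\mathbf z)-\gamma(1-\eta)V(\mathbf x)+\gamma\eta V(\widetilde{\mathbf x}).$$

*Proof.* Write $\mathbf d=\mathbb E\mathbf d+\alpha\boldsymbol\xi$, where $\boldsymbol\xi=\mathbf v-\nabla\mathbf f(\mathbf x)$. As $E$ is quadratic,
$$\mathbb E\,E(\mathbf z^+)=E(\mathbb E\mathbf z^+)+\alpha^2\,\mathbb E\,E\big(\boldsymbol\xi,(I-W)\boldsymbol\xi\big).$$
Lemmas 3 and 2, applied to the input $\mathbb E\mathbf d$, bound the first term by $(1-\gamma)E(\mathbf z)-\gamma V(\mathbf x)$.

The rows of $\boldsymbol\xi$ are independent and centered, so $\mathbb E\|W_\infty\boldsymbol\xi\|^2=\frac1n\mathbb E\|\boldsymbol\xi\|^2$. The second term is therefore at most $\alpha^2\big(\frac1n+\frac{136a}{\delta^3}\big)\mathbb E\|\boldsymbol\xi\|^2$. Bounding a variance by a second moment and using (4), we get
$$\mathbb E\|\boldsymbol\xi\|^2\le G(\mathbf x,\widetilde{\mathbf x})\le2\mu L\big(V(\mathbf x)+V(\widetilde{\mathbf x})\big).$$
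Since $2\alpha^2\mu L=4a\gamma$, the second term is at most $\gamma\eta(V(\mathbf x)+V(\widetilde{\mathbf x}))$. ∎

**Lemma 6.** *The chain has an invariant law $\pi$ with finite second moments, and*
$$\mathbb E_\pi[E(\mathbf z)+V(\mathbf x)]\le\tfrac32\eta V(\widetilde{\mathbf x}).$$

*Proof.* Equip the laws on states that have finite second moments with the 2-Wasserstein distance of the norm $\sqrt E$. This metric space is complete. The transition kernel maps it into itself by Lemma 5, and is a strict contraction by Lemma 4. Hence it has a fixed point $\pi$. Integrating Lemma 5 against $\pi$ gives $\mathbb E_\pi E+(1-\eta)\mathbb E_\pi V\le\eta V(\widetilde{\mathbf x})$. Now use $\eta\le1/10$. ∎

### C. Main Results

We control the last inner iterate by comparing it with a stationary copy of the chain.

**Theorem 4.** *If (2) holds and $K\ge\frac3\gamma\log\frac1\gamma$, then for all $t\ge0$,*
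$$\frac1n\mathbb E\|\mathbf x^{tK}-\mathbf 1\mathbf x^*\|^2\le3Q\,\theta^tR^2,\qquad\theta=4\eta=\frac{16\,\alpha L}{n}+\frac{2176\,(\alpha L)^2}{\delta^3}.$$

*Proof.* Let $\Phi_t=E(\mathbf z^{tK+1})+V(\mathbf x^{tK})$. Condition on $s^1,\dots,s^{tK}$, which determine $\Phi_t$. The states $\mathbf z_k=\mathbf z^{tK+k}$, for $1\le k\le K+1$, then follow the chain with snapshot $\mathbf x^{tK}$.

Draw $\mathbf z_1'$ from the invariant law of this chain, independently of the future samples, and update it with the same samples. Let $\Delta_k=\mathbb E\,E(\mathbf z_k-\mathbf z_k')$. Write $\mathbf x_{(k)}$ and $\mathbf x'_{(k)}$ for the estimates of $\mathbf z_k$ and $\mathbf z'_k$.

Lemma 6 gives $\Delta_1\le2E(\mathbf z_1)+3\eta V(\mathbf x^{tK})\le2\Phi_t$. Lemma 4 then gives
$$\Delta_{K+1}+\gamma\,\mathbb ED(\mathbf x_{(K)},\mathbf x'_{(K)})\le(1-\gamma)^K\Delta_1\le2e^{-\gamma K}\Phi_t.$$
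Both $\mathbf z_K'$ and $\mathbf z_{K+1}'$ have law $\pi$. By (4) and Lemma 6,
$$\mathbb E\Phi_{t+1}\le2\Delta_{K+1}+2\,\mathbb ED(\mathbf x_{(K)},\mathbf x'_{(K)})+2\,\mathbb E_\pi[E+V]\le\Big(\frac4\gamma e^{-\gamma K}+3\eta\Big)\Phi_t.\tag{5}$$
The choice of $K$ ensures $\frac4\gamma e^{-\gamma K}\le4\gamma^2\le a^2\le\eta$. Taking total expectations gives $\mathbb E\Phi_t\le\theta^t\Phi_0$.

The step from $\mathbf z^0$ to $\mathbf z^1$ uses exact local gradients, so Lemmas 2 and 3 give $E(\mathbf z^1)\le E(\mathbf z^0)$. Moreover $E(\mathbf z^0)\le nR^2$, because $8a/\delta\le1$ and $32a^3/\delta^3\le1$. By (4), $\Phi_0\le3QnR^2$ and $\|\mathbf e^{tK}\|^2\le\Phi_t$. ∎

**Proof of Theorem 1:** For $H\ge100Q/\delta^2$, choose
$$\alpha=\frac1{\mu H},\qquad K=\lceil6H\log(2H)\rceil.$$
Then $a=Q/H$ and Theorem 4 applies. The number of gradients per node is at most
$$(M+2K)\left\lceil\frac{\log(3Q/\epsilon)}{\log(1/\theta)}\right\rceil.\tag{6}$$

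(a) From $a\le\delta^2/100$ we get $\theta\le3.8\sqrt a\le a^{1/5}$, so $\log(1/\theta)\ge\frac15\log(H/Q)$. The restriction on $\epsilon$ makes both $\log(3Q/\epsilon)$ and $\log(100/\delta^2)$ of size $\mathcal O(\log\frac1\epsilon)$. Take $H=\max\{100Q/\delta^2,\ M/\log(2M)\}$.

Suppose that the first value is the larger. Then $M=\mathcal O(H\log H)$, and (6) is
$$\mathcal O\Big(\frac{H\log H}{\log(H/Q)}\log\frac1\epsilon\Big)=\mathcal O\Big(\frac{\widetilde Q}{\delta^2}\log\frac1\epsilon\Big).$$

Otherwise $K=\mathcal O(M)$. Put $y=M/\widetilde Q$. If $y\ge1$, then $\log(2M)\le2\log(2Q)+\log y$, and so $H/Q\ge y/(2+2\log y)$. Since also $H/Q\ge100$, we have $\log(H/Q)=\Omega(\log(2+y))$ for every $y$. Hence (6) is $\mathcal O\big(M+M\log(1/\epsilon)/\log(2+y)\big)$.

(b) Take $H=M/\log^2M$. This is admissible once $M$ exceeds a constant that depends on $c$. With $\Lambda=\min\{\Lambda_1,\Lambda_2\}$, we obtain
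$$K=\mathcal O(M/\log M),\qquad\theta=\mathcal O(e^{-\Lambda}\log^4M).$$
Here we used $\delta^2\ge Q/M$, which gives $\delta^3M^2/Q^2\ge\sqrt{M/Q}\ge1$. The same inequality shows that $\Lambda\ge\frac12\log\frac MQ\ge\frac{c}{2(1+c)}\log M$. Therefore $\log(1/\theta)\ge(1-o(1))\Lambda$ and $M+2K=(1+o(1))M$. Substituting in (6) completes the proof. ∎

**Remark 1 (communication).** The logarithmic saving does not require a long inner loop. Suppose that each node averages $b$ independent samples in Step 3. Lemma 4 is unchanged, and Lemmas 5–6 and (5) hold with $\eta/b$ in place of $\eta$. In the regime of part (b), take $a=\delta^2/100$, $b=\lceil\gamma M/\log M\rceil$ and $K=\lceil\gamma^{-1}\log(b/\gamma^3)\rceil$. Each outer iteration then costs $\mathcal O(M)$ gradients and contracts by $\theta/b=M^{-\Omega(1)}$. For $\epsilon\le1/M$, this gives $\mathcal O(M\log(1/\epsilon)/\log M)$ gradients and $\mathcal O(Q\delta^{-2}\log\frac1\epsilon)$ rounds, with constants that depend on $c$.

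## III. Lower Bounds

### A. Preliminaries

We use the notation of Theorem 2. Label the $N=n_0M$ components of the largest nodes by the letters $1,\dots,N$. Let $\mathcal T$ be the set of words of lengths $1,\dots,\ell$ over this alphabet, and let $wj$ denote the word $w$ followed by the letter $j$. Set
$$\mu'=\frac{5\mu}4,\qquad\kappa=\frac{Q}{25nM},\qquad\beta^2=\min\Big\{1,\frac1{\kappa N}\Big\},\qquad\rho=\kappa^2\beta^2N,$$
with $\beta>0$. Then $\kappa\le1$, $\kappa\beta^2N\le1$ and $\varrho/625\le\rho\le1$.

For $y\in\mathbb R^{\mathcal T}$, adopt the convention $y_\emptyset=1$ and define
$$r_{wj}(y)=y_{wj}-\beta y_w,\qquad F(y)=\frac{\mu'}2\Big(\|y\|^2+\kappa\sum_{v\in\mathcal T}r_v(y)^2\Big).$$

Let $U\in\mathbb R^{p\times\mathcal T}$ have orthonormal columns $U_w$. Let $\tau\in[0,1]$ and $\varphi(\mathbf x)=\sqrt{1+\|\mathbf x\|^2}$. The component with label $j$ is
$$\psi_j(\mathbf x)=\frac{\mu'}2\|\mathbf x\|^2+\frac L{40}\sum_{0\le|w|<\ell}\Big(|r_{wj}(U^\top\mathbf x)|-\tau\varphi(\mathbf x)\Big)_+^2.\tag{7}$$
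Every component at the remaining nodes is $\frac{\mu'}2\|\mathbf x\|^2$. For $\tau=0$ we have $f(Uy)=F(y)$, and the minimizer of $f$ is $Uy^*$, where $y^*$ minimizes $F$.

The construction ensures that an algorithm can find the direction $U_w$ only by querying the letters of $w$ in order.

### B. Auxiliary Results

**Lemma 7.** *We have $\|y^*\|^2\le\rho$, and $(y_w^*)^2\ge(\rho/(9N))^\ell$ for every word $w$ of length $\ell$.*

*Proof.* Strong convexity gives $\|y^*\|\le\|\nabla F(0)\|/\mu'=\kappa\beta\sqrt N=\sqrt\rho$.

Replacing every coordinate by its absolute value does not increase $F$, so $y^*\ge0$ by uniqueness. For $|wj|<\ell$, the optimality condition in the coordinate $wj$ is
$$(1+\kappa+\kappa\beta^2N)\,y^*_{wj}=\kappa\beta y^*_w+\kappa\beta\sum_{j'}y^*_{wjj'}.$$
For $|wj|=\ell$, it is $(1+\kappa)y^*_{wj}=\kappa\beta y^*_w$. In both cases $y^*_{wj}\ge\kappa\beta y^*_w/3$. Iterate from $y_\emptyset=1$. ∎

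**Lemma 8.** *Let $j_1,\dots,j_q$ be any sequence of letters with $q<(1-\omega)\ell N$. At least $(\omega N)^\ell$ words of length $\ell$ are not subsequences of it.*

*Proof.* Extend the sequence by repeating $1,\dots,N$ forever. Build a word letter by letter, matching each letter to its first occurrence after the previous match.

At each stage, the $N$ possible letters advance the position by $N$ distinct positive integers. So at least $\omega N$ of them advance it by $(1-\omega)N$ or more. If such a letter is chosen at all $\ell$ stages, the last match lies beyond position $q$. Greedy matching ends at the earliest possible position, so the word is not a subsequence of $j_1,\dots,j_q$. ∎

**Lemma 9.** *For all sufficiently small $\tau>0$, the instance (7) satisfies Assumptions 1–2, and*
$$\|\mathbf x^*-Uy^*\|=\mathcal O(\tau),\qquad R^2\le6n\rho.$$
*The threshold for $\tau$ and the implied constant do not depend on $p$ or $U$.*

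*Proof.* Each $r=r_v(U^\top\mathbf x)$ is affine in $\mathbf x$. Its gradient $\mathbf a_v$ satisfies $\|\mathbf a_v\|\le\sqrt2$, and $|r|\le\sqrt2\varphi$. Also $\|\nabla\varphi\|\le1$ and $\|\nabla^2\varphi\|\le1/\varphi$.

The function $\frac12(|r|-\tau\varphi)_+^2$ has the locally Lipschitz gradient
$$(|r|-\tau\varphi)_+\,\mathbf b,\qquad \mathbf b=\operatorname{sgn}(r)\mathbf a_v-\tau\nabla\varphi.$$
This gradient is within $3\tau\varphi$ of its value $r\mathbf a_v$ at $\tau=0$. Almost everywhere, the Hessian is either zero or $\mathbf b\mathbf b^\top-\tau(|r|-\tau\varphi)\nabla^2\varphi$. The latter matrix is within $6\tau$ of $\mathbf a_v\mathbf a_v^\top$ in norm.

For fixed $j$, the linear part of the map $y\mapsto(r_{wj}(y))_w$ has norm at most $1+\beta\le2$. Thus $\sum_w\mathbf a_{wj}\mathbf a_{wj}^\top\preceq4I$, and almost everywhere
$$(\mu'-\tau|\mathcal T|L)I\preceq\nabla^2\psi_j\preceq(\mu'+L/5+\tau|\mathcal T|L)I.$$
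Since $\mu<\mu'\le5L/8$, Assumptions 1–2 hold for small $\tau$. The gradient estimate gives $\|\nabla f(Uy^*)\|=\mathcal O(\tau)$, and hence $\|\mathbf x^*-Uy^*\|=\mathcal O(\tau)$.

Finally, smoothness gives $R^2\le3\|\mathbf x^*\|^2+\frac2{nL^2}\sum_i\|\nabla f_i(\mathbf 0)\|^2$. At $\tau=0$ we have $\frac1n\sum_i\|\nabla f_i(\mathbf 0)\|^2=n\mu'^2\rho$, so this bound is at most $5n\rho$. For $\tau>0$ it changes by $\mathcal O(\tau)$. ∎

### C. Main Results

**Proof of Theorem 2:** Let $\Delta=(\omega\rho/9)^{\ell/2}\le1$. We first fix a sufficiently small $\tau>0$ and then a sufficiently large $p$. Draw $U$ uniformly among the matrices with orthonormal columns.

Queries at the smaller nodes carry no information about $U$. List the other queries in order as $(j_1,\mathbf q_1),\dots,(j_q,\mathbf q_q)$. After padding, we may assume that $q$ is the largest integer below $(1-\omega)\ell N$. Let $\mathcal S_k\subseteq\mathcal T$ be the set of words that are subsequences of $j_1,\dots,j_k$.

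Consider an *ideal run*, in which query $k$ is answered after deleting from (7) every term with $wj_k\notin\mathcal S_k$. The set $\mathcal S_k$ contains all nonempty prefixes of its words. So this answer involves only the columns indexed by $\mathcal S_k$, and we may reveal each column when its word enters the set.

Condition on the seed and on the columns revealed before query $k$. These determine $(j_k,\mathbf q_k)$. Each unrevealed column is uniform on the unit sphere of a subspace of dimension at least $p-|\mathcal T|$. By Markov's inequality, for each $w\in\mathcal T\setminus\mathcal S_{k-1}$, the bound
$$|\langle U_w,\mathbf q_k\rangle|\le\tfrac\tau2\varphi(\mathbf q_k)\tag{8}$$
fails with probability at most $4/(\tau^2(p-|\mathcal T|))$. The same is true with an output $\mathbf x_i$ in place of $\mathbf q_k$ and $w\in\mathcal T\setminus\mathcal S_q$. There are at most $(q+n)|\mathcal T|$ such bounds. For large $p$, they all hold with probability at least $1/2$.

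Suppose that they do. If $wj_k\notin\mathcal S_k$, then $w$ is nonempty and neither $w$ nor $wj_k$ lies in $\mathcal S_{k-1}$. By (8), $|r_{wj_k}(U^\top\mathbf q_k)|\le\tau\varphi(\mathbf q_k)$. Every deleted term therefore has value and gradient zero at $\mathbf q_k$. By induction on $k$, the true run coincides with the ideal run.

Let $P$ be the orthogonal projection onto the span of $\{U_w:w\in\mathcal T\setminus\mathcal S_q\}$. Lemmas 7 and 8 give $\|PUy^*\|\ge\Delta$. If $\|\mathbf x_i\|\le3$, then (8) gives $\|P\mathbf x_i\|\le2\tau\sqrt{|\mathcal T|}$. Lemma 9 then yields
$$\|\mathbf x_i-\mathbf x^*\|\ge\Delta-\mathcal O(\tau)\ge\Delta/2.$$
If $\|\mathbf x_i\|>3$, the same bound holds because $\|\mathbf x^*\|\le2$.

The mean squared error, averaged over $U$, is thus at least $\Delta^2/8$. Some fixed $U$ attains this value. As $R^2\le6n\rho$ and $\rho\ge\varrho/625$, we conclude that
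$$\frac{\Delta^2}{8R^2}\ge\frac1{48n}\Big(\frac\omega9\Big)^\ell\rho^{\ell-1}\ge\frac1n\Big(\frac\omega{6000}\Big)^\ell\varrho^{\ell-1}.$$
Here $R>0$, since $\mathbf x^*\neq\mathbf 0$ for small $\tau$. ∎

**Proof of Theorem 3:** Let $P$ now be the permutation matrix of a perfect matching of the nodes. Put
$$W=\delta W_\infty+\sigma P,\qquad\Pi=(I-P)/2.$$
Then $\|W-W_\infty\|=\sigma$. The matrix $\Pi$ is an orthogonal projection with diagonal entries $1/2$, and $\Pi W=-\sigma\Pi$.

We use scalar components $\frac12h_jx^2$, with the same list of curvatures $h_j$ at every node, so $\mathbf x^*=0$. Let $h$ and $\varsigma^2$ be the mean and the variance of this list. Then $\mathbf v^k=h\mathbf x^k+\boldsymbol\xi^k$, where $\boldsymbol\xi^0=\mathbf 0$ and the $\boldsymbol\xi^k$ are martingale differences with uncorrelated coordinates. For $tK<k\le(t+1)K$,
$$\nu_k:=\mathbb E\|\boldsymbol\xi^k\|^2=\varsigma^2\,\mathbb E\|\mathbf x^k-\mathbf x^{tK}\|^2,\qquad\mathbb E\|\Pi\boldsymbol\xi^k\|^2=\nu_k/2.\tag{9}$$
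Eliminating $\mathbf y$ from (1) gives
$$\Pi\mathbf x^{k+2}+(2\sigma+\alpha h)\Pi\mathbf x^{k+1}+(\sigma^2-\alpha h)\Pi\mathbf x^k=-\alpha\Pi(\boldsymbol\xi^{k+1}-\boldsymbol\xi^k).\tag{10}$$
The characteristic polynomial is $\chi(z)=(z+\sigma)^2+\alpha h(z-1)$. Since $\chi(-\sigma)<0<\chi(1)$, its roots satisfy $z_1<-\sigma<z_2<1$.

*Step 1: large step-sizes.* Suppose that $a=\alpha L\ge\delta^2/2$. Take all $h_j=L$ and $\mathbf x^0=\Pi\mathbf x^0\ne\mathbf 0$. Then $\chi(-1)=\delta^2-2a\le0$, so $z_1\le-1$. We have $\mathbf x^1=-(\sigma+a)\mathbf x^0$ and $\chi(-\sigma-a)\ne0$, so both roots occur in the solution of (10). The error stays bounded away from zero for large $k$, and the theorem holds. Assume from now on that $a<\delta^2/2$.

*Step 2: the slow direction.* Take all $h_j=\mu$ and $\mathbf x^0=\mathbf 1$. The mean squared error after $t$ outer iterations is $(1-\alpha\mu)^{2tK}\ge e^{-4\alpha\mu Kt}$. Reaching accuracy $\epsilon$ therefore costs at least
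$$2Kt\ge\frac{\log(1/\epsilon)}{2\alpha\mu}\ge\frac Q{\delta^2}\log\frac1\epsilon.$$
If $\alpha\mu K\le1$, it also costs at least $Mt\ge\frac M4\log\frac1\epsilon$, and the theorem holds. Assume from now on that $\alpha\mu K>1$. Then $a>Q/K$ and $K>200/\delta^2$.

*Step 3: the noise.* Let $\lfloor M/2\rfloor$ curvatures equal $L/4$ and the others $L/8$, and take $\mathbf x^0=\mathbf 1$. Then $\varsigma^2\ge L^2/288$ and $\alpha h<\delta^2/8$. Consequently $\chi(-\sigma\pm\delta/2)>0$. Both roots are therefore negative, with moduli between $1-3\delta/2$ and $1-\delta/2$. Solving (10) gives
$$\Pi\mathbf x^k=\mathbb E\,\Pi\mathbf x^k-\alpha\sum_{l=1}^{k-1}g_{k-1-l}\,\Pi\boldsymbol\xi^l,\qquad g_r=\sum_{m=0}^rz_1^mz_2^{r-m}-\sum_{m=0}^{r-1}z_1^mz_2^{r-1-m}.$$
All $2r+1$ terms of $g_r$ have the same sign. Using $\delta\le1/2$ and $K/2>100/\delta^2$, we obtain
$$|g_r|\ge\frac{r+1}{16}\quad\Big(0\le r\le\frac1\delta\Big),\qquad|g_r|\le(2r+1)e^{-(r-1)\delta/2}\le\frac1{32}\quad\Big(r\ge\frac K2\Big).$$

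Let $S_t=\min\{\nu_k:\ tK+K/2\le k\le(t+1)K\}$. We have $S_0>0$, because $\mathbb E\mathbf x^k=(1-\alpha h)^k\mathbf 1\ne\mathbf x^0$ for $k\ge1$.

Fix $t\ge1$ and an index $k$ in the range that defines $S_t$. For $0\le r\le1/\delta$, the index $l=tK-1-r$ lies in the range that defines $S_{t-1}$. The coefficient of $\Pi\boldsymbol\xi^l$ in $\Pi(\mathbf x^k-\mathbf x^{tK})$ is $\alpha(g_r-g_{k-tK+r})$, whose modulus is at least $\alpha(r+1)/32$. Orthogonality of martingale differences and (9) give
$$S_t\ge\frac{\alpha^2\varsigma^2}{2048}\sum_{0\le r\le1/\delta}(r+1)^2\,S_{t-1}\ge\frac{c_1a^2}{\delta^3}S_{t-1}\ge\frac{c_1Q^2}{\delta^3K^2}S_{t-1},$$
for an absolute constant $c_1>0$.

Since $g_0=1$, we also have $\mathbb E\|\mathbf x^{tK}\|^2\ge\alpha^2S_{t-1}/2$. So the error is at least a positive constant times $e^{-\lambda t}$, where, with $C=\max\{4,\log(1/c_1)\}$,
$$\lambda=C+\log\Big(2+\frac{\delta^3K^2}{Q^2}\Big)\le C+\Lambda_2+\frac{2K}M\le\frac{M+2K}{M}(\Lambda_2+C).$$
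Each outer iteration costs $M+2K$ gradients. The cost on this instance is therefore at least $\big(M/(\Lambda_2+C)-o(1)\big)\log\frac1\epsilon$. Together with Step 2, this proves the theorem. ∎

**Proof of Corollary 1:** (i) The hypotheses give $n\le M$, $\Lambda_1\le\Lambda_2$, $\Lambda_1=\Theta(\log M)$ and $\varrho=e^{-\Lambda_1}$. The upper bound is then Theorem 1(b).

Conversely, suppose that an algorithm with at most $B$ queries per node is $\epsilon$-accurate on every instance. Apply Theorem 2 with $\omega=1/\Lambda_1$ and $\ell=\lfloor B/((1-\omega)M)\rfloor+1$. Taking logarithms gives
$$B\ge(1-\omega)M(\ell-1)\ge\Big(1-\frac1{\Lambda_1}\Big)M\,\frac{\log(1/\epsilon)-\log(6000\,n\Lambda_1)}{\Lambda_1+\log(6000\,\Lambda_1)}=(1-o(1))\frac{M\log(1/\epsilon)}{\Lambda_1}.$$

(ii) Here $\min\{\Lambda_1,\Lambda_2\}=\log M+\mathcal O(1)$, so the ceiling in Theorem 1(b) equals $\lceil r\rceil$ for large $M$. For the lower bound, fix any $\omega\in(0,1)$ and take $\ell=\lceil r\rceil$. By Theorem 2, fewer than $(1-\omega)\lceil r\rceil M$ queries per node leave a relative error of order at least $M^{1-\lceil r\rceil}$. This exceeds $M^{-r}$ for large $M$. ∎

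## References

[1] R. Xin, U. A. Khan, and S. Kar, "Variance-reduced decentralized stochastic optimization with gradient tracking – Part II: GT-SVRG," arXiv:1910.04057, 2019.

[2] R. Xin, U. A. Khan, and S. Kar, "Variance-reduced decentralized stochastic optimization with accelerated convergence," *IEEE Trans. Signal Process.*, 2020. arXiv:1912.04230.

[3] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[4] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[5] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, 2018.

[6] H. Li, Z. Lin, and Y. Fang, "Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization," arXiv:2009.04373, 2020.

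[7] H. Hendrikx, F. Bach, and L. Massoulié, "Dual-free stochastic decentralized optimization with variance reduction," *NeurIPS*, 2020.

[8] H. Hendrikx, F. Bach, and L. Massoulié, "An optimal algorithm for decentralized finite sum optimization," arXiv:2005.10675, 2020.

[9] D. Metelev, S. Chezhegov, A. Rogozin, A. Beznosikov, A. Sholokhov, A. Gasnikov, and D. Kovalev, "Decentralized finite-sum optimization over time-varying networks," arXiv:2402.02490, 2024.

[10] Y. Liu, L. Chen, and L. Luo, "Decentralized convex finite-sum optimization with better dependence on condition numbers," *ICML*, 2024.

[11] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, 2018.

[12] R. Hannah, Y. Liu, D. O'Connor, and W. Yin, "Breaking the span assumption yields fast finite-sum minimization," arXiv:1805.07786, 2018.

[13] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

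[14] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, 2020.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.

[16] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[17] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.
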